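# Is a Slightly Non-Neutral Internet Market Almost Neutral?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Internet market of Lotfi, Sarkar and Kesidis. It has a neutral Internet Service Provider (ISP), a non-neutral ISP that sells a premium quality, a monopolistic Content Provider (CP), and uniformly distributed End-Users (EUs), all of whom subscribe. We let the ISPs randomize their access fees over bounded sets, and find all limits of equilibrium outcomes as the premium quality decreases to the free quality. The market returns to the neutral benchmark if and only if the value of the content to an EU is at most the neutral ISP's benchmark payoff. Above this threshold, the limit is either an explicit randomized price war, in which the CP sometimes blacks out the neutral ISP, or the exclusion of that ISP. Exclusion is a limit exactly when the value is at least 9/4 times the threshold. On a non-empty interval both limits occur, so the neutral ISP can survive in markets that also have an exclusion equilibrium. We also determine exactly when each stakeholder gains in the limit. The price war always harms both ISPs and benefits the EUs in aggregate.

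## I. Introduction

### A. Motivation

Net-neutrality rules usually leave some room for preferential treatment. A regulator who tolerates a small exception presumably expects a small effect on the market. We ask whether this expectation is correct.

The model of Lotfi, Sarkar and Kesidis [1] gives a reason for doubt. In it, the CP may withhold her content from the neutral ISP, which we call a *blackout*, to move EUs to the ISP with the fast lane. Her gain from moving an EU is proportional to the gap between the premium and free qualities. But the pressure that a blackout puts on EUs is the whole value of the content. A thin fast lane therefore gives her a weak motive to use a strong instrument.

### B. Model and Formulation

We use the four-stage game of [1] and its Sub-game Perfect Nash Equilibria (SPNEs). Since pure SPNEs need not exist, we allow random access fees with bounded support. We fix all other parameters and let the quality gap tend to zero.

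### C. Analytical Results

Let $\beta$ be the value of the content to an EU. Let $\beta_1$ be the payoff of the neutral ISP when both ISPs are neutral, with a unit mass of EUs.

We first prove that an SPNE exists whenever the quality gap is below an explicit bound. This covers the example in [1] that has no pure SPNE.

We then find all limit outcomes. There is a threshold $\beta_3>\frac94\beta_1$, given by a scalar equation, such that:

- the neutral benchmark is a limit if and only if $\beta\le\beta_1$;
- a uniquely determined price war is a limit if and only if $\beta_1<\beta<\beta_3$;
- exclusion of the neutral ISP is a limit if and only if $\beta\ge\frac94\beta_1$.

There are no other limits.

Finally, we show that whether a stakeholder gains or loses in the limit does not depend on which equilibrium is played. The non-neutral ISP gains only beyond a further threshold, strictly above $\beta_3$.

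### D. Related Works

The closest works are [1] and its companion [2]. They consider pure strategies and find numerically a region with no SPNE. They observe that their high-inertia candidate reduces to the benchmark when the two qualities coincide. Their exclusion candidate does not, so a discontinuity at very low inertia can be read from their formulas. To our knowledge, the exact threshold for this discontinuity, the price war, and its coexistence with exclusion are new.

That prioritization can intensify competition between ISPs was shown, in another model, in [3]. Content becomes unavailable on an ISP through exclusivity contracts in [4], and through termination fees and advertising competition in [5]. Here blackouts are unilateral, and all side-payments vanish in the limit.

In the units of Section II, and for $\beta<1$, our limit game is Hotelling's price game with linear transport costs, one firm at an endpoint, and generally unequal marginal costs. The costs are equal only when $\beta=2t-1$. The undercutting argument behind $\beta_1$ is that of d'Aspremont, Gabszewicz and Thisse [6]. Osborne and Pitchik [7] studied mixed equilibria for equal costs, and we follow them in turning indifference conditions into differential equations. We use the existence theorem of Simon and Zame [8], and their idea of leaving ties unresolved when passing to a limit.

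### E. Organization of the Paper

Section II gives the model and Section III the equilibria. Section IV compares them with the benchmark. Section V discusses the scope of the results. All proofs are in the appendices.

## II. Model and Formulation

### A. ISPs, the CP and EUs

ISP N is neutral and ISP NoN is not. Each has a cost $c$ per subscriber. We write their access fees as $c+y$ and $c+x$, respectively, and call $y$ and $x$ *margins*. As in [1], $y\ge0$.

The CP chooses qualities $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$, where $0<\tilde q_f<\tilde q_p$. She pays NoN a side-payment $P=\tilde p\tilde q_p$ if she chooses the premium quality $\tilde q_p$. Otherwise $P=0$.

EUs are uniform on $[0,1]$, and each joins one ISP. The EU at $s$ gets $v^*+\kappa_uq_N-t_Ns-c-y$ from N, and $v^*+\kappa_uq_{NoN}-t_{NoN}(1-s)-c-x$ from NoN. The CP earns $\kappa_{ad}$ per EU and per unit of quality. The parameters $\kappa_u,\kappa_{ad},t_N,t_{NoN}$ are positive.

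Choose the unit of money so that $t_N+t_{NoN}=1$, and put
$$t=t_{NoN},\qquad \beta=\kappa_u\tilde q_f,\qquad \delta=\kappa_u(\tilde q_p-\tilde q_f),\qquad k=\kappa_{ad}/\kappa_u,\qquad g=\beta-t.$$
With $\langle w\rangle=\min\{1,\max\{0,w\}\}$, the share of N is
$$n=\langle t+x-y-\kappa_u(q_{NoN}-q_N)\rangle. \tag{1}$$
Let $\bar q=nq_N+(1-n)q_{NoN}$. The payoffs and the EU welfare are
$$\pi_N=yn,\qquad \pi_{NoN}=x(1-n)+P,\qquad \pi_{CP}=\kappa_{ad}\bar q-P, \tag{2}$$
$$EUW=v^*-c+\kappa_u\bar q-yn-x(1-n)-\tfrac{1-t}{2}n^2-\tfrac t2(1-n)^2. \tag{3}$$

### B. Formulation

The stages are as follows, and each is observed before the next.

1. The ISPs choose $x$ and $y$ simultaneously.
2. NoN chooses $\tilde p\in\mathbb R$.
3. The CP chooses the qualities.
4. The EUs choose their ISPs.

We keep two tie-breaking conventions from [1]. The CP buys the premium quality when she is indifferent. If she does not buy it, she does not steer EUs, so that $n=\langle t+x-y\rangle$. Other ties may be broken by any fixed measurable rule.

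**Definition 1.** In an *SPNE*, Stages 2–4 are solved by backward induction, and the margins are drawn independently from distributions with bounded support that are best responses to each other. Its *outcome* is the joint law of $(x,n,yn)$. A *limit outcome* is a weak limit of SPNE outcomes along a sequence $\delta\downarrow0$, with $t,\beta,k$ fixed.

Bounded support is natural, since EUs with a finite valuation cannot all subscribe at arbitrarily high fees. Without it, even Bertrand competition has mixed equilibria with positive profits [9].

## III. The Sub-Game Perfect Nash Equilibrium

### A. Stages 4, 3 and 2: When does the CP black out ISP N?

Define
$$a=\delta\min\{1,1/(\beta+\delta)\},\qquad g_\delta=g+a+\delta,\qquad X=x-g_\delta,\qquad z=X-y.$$
Note that $0<a<1$ and $a\le\delta$. We call $X$ and $y$ the *prices* of NoN and N.

**Lemma 1.** *If $x\ge0$, the continuation of the game yields*
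$$n=\begin{cases}(a+z)^+,& z<0,\\ \min\{1,\beta+a+z\},& z>0,\end{cases}\tag{4}$$
*and at $z=0$ it yields one of the two one-sided limits. The side-payment is a continuous function $S(z)\in[0,k\delta]$, and $\pi_{CP}=k\beta$. If $x<0$, then $\pi_{NoN}\le k\delta$.*

For $z<0$, the CP blacks out N, unless N has no subscribers anyway. The resulting jump in (4) tends to $\min\{1,\beta\}$ as $\delta\downarrow0$, although the side-payment tends to zero.

**Remark 1.** Items 2-b and 3 of [1, Theorem 2] also allow a blackout when the threshold side-payment is negative. In that case the CP would do strictly better by taking the subsidy and continuing to serve N. We therefore derive Lemma 1 directly from the payoffs.

### B. Stage 1: Existence of an SPNE

Let $u_0=(1-t)^2/4$.

**Theorem 1.** *An SPNE exists if $k\delta<u_0$. In the original units, this condition is*
$$\kappa_{ad}(\tilde q_p-\tilde q_f)<\frac{t_N^2}{4(t_N+t_{NoN})}.$$

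In the example of [1] with no pure SPNE, the two sides are $0.25$ and $0.45$.

### C. Stage 1: The thresholds

Put $b=(1+t)/3$, so that $1/3<b<2/3$, and let
$$\beta_1=b^2,\qquad \beta_2=\tfrac94b^2=t+u_0.$$
For $0<\beta<1$ and $0<\xi\le1$, let $\eta=\min\{\xi,\ \beta+(\xi-t)/2\}$ and
$$J(w)=\frac1\beta\int_{\xi^2}^{w}e^{-(w-s)/\beta}\Big(1-\frac{\xi^2}{s}\Big)ds,\qquad \Gamma(w)=J'(w)=\frac1\beta\int_{\xi^2}^{w}e^{-(w-s)/\beta}\frac{\xi^2}{s^2}\,ds. \tag{5}$$
Both are taken to be zero for $w\le\xi^2$. Define
$$\Psi(\xi)=J(\eta)+2\xi-\eta+\beta-1. \tag{6}$$

**Lemma 2.** *Let $0<\beta<1$.*

1. *$\Psi$ has exactly one zero $\xi(\beta)$ in $(0,1)$. It is negative before this zero and positive after it. Also, $\xi(\beta)\le1-\beta$.*
2. *At the zero, $\xi^2<\eta$ if and only if $\beta>\beta_1$.*
3. *$\xi(\beta)=1-b$ for $\beta\le\beta_1$, and $\xi(\cdot)$ is continuous and strictly decreasing on $[\beta_1,1)$.*
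4. *The equation $\xi(\beta)^2=\beta-t$ has a unique solution $\beta_3\in(0,1)$. It satisfies $\beta_2<\beta_3<b+b^2$, and $\xi(\beta)^2>g$ if and only if $\beta<\beta_3$.*

### D. The limit outcomes of the game

**Outcome B (benchmark):** $x=1-b$ and $y=n=b$. This is the equilibrium with two neutral ISPs [1]. N earns $b^2$ and NoN earns $(1-b)^2$.

**Outcome E (exclusion):** $x=g$ and $n=0$. N earns nothing and NoN earns $g$.

**Outcome W (price war), for $\beta_1<\beta<\beta_3$:** Take $\xi=\xi(\beta)$ and put
$$l=\xi^2-g,\qquad h=\eta-g,\qquad H=\xi-g,$$
so that $0<l<h\le H$. ISP N draws her margin from $[l,h]$ according to
$$\Pr(y\le w)=\Gamma(w+g),\qquad l\le w<h, \tag{7}$$
with any remaining mass at $h$. ISP NoN independently draws $x=X+g$, where
$$\Pr(X\ge w)=v\left[\frac{e^{-(h-w)/\beta}}{h(\beta+H-h)}+\frac1\beta\int_w^h\frac{e^{-(s-w)/\beta}}{s^2}\,ds\right],\qquad l\le w\le h. \tag{8}$$
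The constant $v>0$ is fixed by $\Pr(X\ge l)=1$, and the mass $\Pr(X\ge h)$ is placed at $H$.

If $X<y$, the CP blacks out N and $n=0$. Otherwise $n=t+x-y$. Both events have positive probability. N earns $v$ and NoN earns $\xi^2$. That (7) and (8) define distributions follows from the proof of the next theorem.

**Theorem 2.** *For all $t\in(0,1)$, $\beta>0$ and $k>0$, the limit outcomes are exactly the following.*

| Range | Limit outcomes |
|---|---|
| $\beta\le\beta_1$ | B |
| $\beta_1<\beta<\beta_2$ | W |
| $\beta_2\le\beta<\beta_3$ | W and E |
| $\beta\ge\beta_3$ | E |

*Every sequence of SPNE outcomes with $\delta\downarrow0$ has a convergent subsequence. Each listed outcome is the limit of a family of SPNEs defined for all sufficiently small $\delta$.*

The limits do not depend on $\kappa_{ad}$. In the original units, a thin fast lane has a vanishing effect if and only if
$$\kappa_u\tilde q_f\le\frac{(t_N+2t_{NoN})^2}{9(t_N+t_{NoN})}.$$
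The source of this threshold is simple. Against the benchmark fee of N, NoN can provoke a blackout and take the whole market at the margin $b+g$. This beats her benchmark payoff exactly when $\beta>b^2$.

**Corollary 1.** *Fix $t,\beta,k$ and let $\delta$ be sufficiently small.*

1. *If $\beta_1<\beta<\beta_2$, SPNEs exist and none is pure.*
2. *If $\beta_2\le\beta<\beta_3$ and $k\ge3$, then $x=g+\delta$, $y=0$ is a pure SPNE in which N has no subscribers. The same game has a mixed SPNE in which N earns at least $v/2$.*

The pure SPNE in part 2 is candidate (a) of [1]. Thus exclusion can be self-fulfilling. If N prices at cost, NoN gains little by sharing the market, and excludes her. If N sometimes charges more, NoN is willing to share, which in turn rewards the higher fees of N.

**Remark 2.** For large $k$, the conditions stated for candidate (a) in [1, Theorem 5-1] also hold when $t<\beta<\beta_2$. The proof there assumes $\beta+\delta\ge1$. For $\beta<\beta_2$ and small $\delta$, candidate (a) pays NoN less than the amount $u_0$ that she can guarantee, so it is not an SPNE.

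## IV. Comparison with the Neutral Benchmark

### A. Who gains from a thin fast lane?

By Lemma 1, $0\le P\le k\delta$ and $\beta\le\kappa_u\bar q\le\beta+\delta$. By (2) and (3), expected payoffs and welfare therefore converge along with the outcome, whose support stays bounded (Lemma 4). Let
$$\beta_4=b+b^2,\qquad \beta_5=2b-b^2/2.$$
Then $\beta_1<\beta_2<\beta_3<\beta_4<\beta_5$.

**Theorem 3.** *Let $\beta>\beta_1$. In every limit outcome, in expectation and relative to the benchmark:*

1. *The payoff of the CP is unchanged, and that of N is strictly lower.*
2. *The payoff of NoN is strictly lower if $\beta<\beta_4$, and strictly higher if $\beta>\beta_4$.*
3. *EU welfare is strictly higher if $\beta<\beta_5$, and strictly lower if $\beta>\beta_5$.*

### B. Numerical examples

For symmetric ISPs ($t=1/2$), the five thresholds are $1/4$, $9/16$, about $0.574$, $3/4$ and $7/8$. The coexistence interval is thus narrow, while the price-war interval is wide. At $\beta=1/2$, we get $\xi\approx0.33$. Both ISPs earn $0.25$ under neutrality, and a vanishing fast lane reduces this to about $0.11$ for NoN and $0.07$ for N.

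The example in [1] in which NoN loses payoff has $t=16/17$, $\beta=1$ and $\delta=0.03$. It agrees with Theorem 3, since $\beta_4=308/289>1$ there.

### C. Which rules remove the discontinuity?

When $\beta>\beta_1$, a tight cap on the quality gap does not bring the market close to the benchmark. Adding a fixed positive cap on side-payments does not help, since such a cap is slack for small $\delta$.

A rule addressed to the CP does remove the jump. Suppose a CP who buys the premium quality must offer the free quality on N. Then $n=\langle t+x-y-\delta\rangle$ for $x\ge0$. The payoffs converge, uniformly over bounded non-negative margins, to those of the benchmark game.

## V. Generalization and Future Research

The undercutting mechanism needs only that preferences are bounded. For any atomless distribution of EUs on $[0,1]$, NoN can take the whole market at the margin $y+g$, provided this is positive. The classification in Theorem 2, however, uses uniformity.

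Theorems 2 and 3 concern the limit $\delta\downarrow0$, and we give no rate of convergence. Classifying the mixed SPNEs at a fixed quality gap remains open.

## Appendix A: Proof of Lemma 1

Put $r=t+x-y-\delta=\beta+a+z$. Suppose the CP buys the premium quality.

- If she serves N, then $n=\langle r\rangle$ and her revenue is $k(\beta+\delta)-k\delta\langle r\rangle$.
- If she blacks out N, then $n=\langle r-\beta\rangle$ and her revenue is $k(\beta+\delta)-k(\beta+\delta)\langle r-\beta\rangle$.

The side-payment is the same in both cases. If $r\le0$, both choices give $n=0$. If $r>0$, a blackout is strictly better exactly when $(\beta+\delta)(r-\beta)<\delta\min\{r,1\}$. This is equivalent to $r-\beta<a$, that is, to $z<0$. Serving N is strictly better when $z>0$.

Without the premium quality, the best payoff of the CP is $k\beta$, and $n=\langle r+\delta\rangle$. Hence she buys if and only if the side-payment is at most
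$$S=k\delta-k\min\{\delta\langle r\rangle,\ (\beta+\delta)\langle r-\beta\rangle\}\in[0,k\delta].$$
This proves the claim for $x<0$.

For $x\ge0$, selling at $S$ is optimal for NoN, because selling weakly raises her share. It is strictly optimal if $S>0$. If $S=0$, then $r\ge1$ and $z\ge0$, and not selling gives $n=1$, which agrees with the lemma. ∎

The proof also shows that, for $x\ge0$,
$$\pi_N\ge y\langle r-\beta\rangle,\qquad \pi_{NoN}\ge(x+k\delta)(1-\langle r\rangle). \tag{9}$$
Each bound is an equality when the ISP concerned has the strictly higher price.

## Appendix B: Proof of Theorem 1

Assume $k\delta<u_0$. From now on, $u$ and $v$ denote the equilibrium payoffs of NoN and N, and $F$ and $G$ the distribution functions of $X$ and $y$. We use three observations.

**(O1)** By (9), the margin $x=(1-t)/2$ guarantees NoN at least $u_0$. Every margin $x\le x_0:=(u_0-k\delta)/2$ earns less than $u_0$.

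**(O2)** Suppose the rival's price is at most $L$. The first bound in (9) is non-increasing in $y\ge L$ if $L\ge a$. The second is non-increasing in $X\ge L$ if $L\ge2$. If $L>2$, both are non-increasing on a neighbourhood of $L$ that does not depend on the rival's price, and strictly decreasing where positive. Indeed, each bound is a margin times a share. The share falls at unit rate while positive, and in these ranges the margin is at least the share, strictly so in the last case.

**(O3)** In equilibrium, $F$ and $G$ have no common atom at a price $w$ that NoN is free to undercut and at which $x>0$. If $w>0$, both ISPs can undercut. Optimality for N then requires $n$ at the tie to be the right limit in (4), while optimality for NoN requires the left limit. These limits differ. If $w=0$, N earns zero there, but earns a positive amount at $y=a/2$.

We use the following theorem [8]. Let finitely many players have compact metric strategy sets. Let the payoff correspondence be bounded and upper hemicontinuous, with non-empty compact convex values. Then some measurable selection from it has a mixed Nash equilibrium.

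For $-g_\delta<m<L$ and $L\ge a$, let $\mathcal G(m,L)$ be the Stage 1 game restricted to $X\in[m,L]$ and $y\in[0,L]$. At a tie, allow $n$ to take any value between its one-sided limits. The theorem gives an equilibrium of $\mathcal G(m,L)$ for some tie rule.

**Lemma 3.** *Such an equilibrium is an SPNE if $u>m+g_\delta+k\delta$ and NoN cannot gain from any $X>L$. The second condition holds if $L=2$.*

*Proof.* By (O2), N cannot gain above $L$, and neither can NoN if $L=2$. Every $X\le m$ earns less than $u$. So $F$ has no atom at $m$, and by (O3) ties have probability zero. Thus the equilibrium payoffs do not depend on the tie rule. Under any rule, a deviation to $X>m$ or $y>0$ earns at most the limit of the payoffs at slightly lower prices that are not atoms of the rival. A deviation to $y=0$ earns zero. ∎

Apply Lemma 3 with $m=x_0-g_\delta$ and $L=2$. By (O1), $u\ge u_0>x_0+k\delta$. Theorem 1 follows. ∎

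We also need a bound on arbitrary SPNEs.

**Lemma 4.** *Let $k\delta<u_0$. In an SPNE with $v>0$, we have $X\in[x_0-g_\delta,2]$ and $y\in[0,2]$ almost surely. In an SPNE with $v=0$, we have $x=g+\delta$ and $n=0$ almost surely, and $g+(1+k)\delta\ge u_0$.*

*Proof.* The lower bound on $X$ is (O1).

If $v=0$, then $X\le-a$ almost surely, since otherwise a small $y>0$ is profitable. All these prices win the whole market and the side-payment $k\delta$. Hence $X=-a$, and the claims follow from (O1).

Let $v>0$, and suppose the largest point $L$ of the two supports exceeds 2. By (O3), some ISP has $L$ in her support while her rival has no atom at $L$. Her expected payoff is continuous at $L$, so it equals her positive equilibrium payoff there. It also equals the expectation of her bound in (9). By (O2), a slightly lower price earns strictly more, a contradiction. ∎

## Appendix C: Proof of Lemma 2

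The function $J(w)$ is continuously differentiable in $(w,\xi,\beta)$, because its integrand vanishes at the lower limit. For $w\ge\xi^2$,
$$\beta\Gamma(w)+J(w)=1-\xi^2/w. \tag{10}$$
The function $\eta$ is piecewise linear, with one-sided derivatives $\eta_\xi\in\{\frac12,1\}$ and $\eta_\beta\in\{0,1\}$. The inequalities below hold for both one-sided derivatives.

**Part 1.** We have $\Psi(0+)=\max\{\beta,t/2\}-1<0$ and $\Psi(1)\ge\beta>0$. It suffices to show that $\Psi$ has positive slope at every zero.

At a zero with $\eta\le\xi^2$, the slope is $3/2$. At a zero with $\eta>\xi^2$, (6) and (10) give
$$\Gamma(\eta)=1-\frac{(\xi-\eta)^2}{\beta\eta}\le1. \tag{11}$$
Since $s<\xi$ inside the integral,
$$J_\xi(\eta)=-\frac2\beta\int_{\xi^2}^\eta e^{-(\eta-s)/\beta}\frac\xi s\,ds>-2\Gamma(\eta).$$
Therefore
$$\Psi_\xi=J_\xi(\eta)+2+(\Gamma(\eta)-1)\eta_\xi>(2-\eta_\xi)(1-\Gamma(\eta))\ge0.$$
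Finally, $J\ge0$ and $\eta\le\xi$ give $\xi(\beta)\le1-\beta$.

**Part 2.** If $\eta\le\xi^2<\xi$, then $\Psi=(3\xi+t-2)/2$. A zero of this kind must have $\xi=1-b$ and $\eta=b+g$. It exists exactly when $b+g\le(1-b)^2$, that is, when $\beta\le b^2$.

**Part 3.** The first claim was just proved. Continuity follows from Part 1 and the joint continuity of $\Psi$.

Consider the zero for some $\beta>\beta_1$. By (10), $\beta\Gamma'=\xi^2/w^2-\Gamma$. Differentiating again shows that $e^{w/\beta}\Gamma'(w)$ is strictly decreasing. By (11), $\Gamma'(\eta)\ge0$. Hence $\Gamma$ is strictly increasing on $[\xi^2,\eta]$.

Differentiating (10) in $\beta$ and solving the resulting linear equation gives
$$J_\beta(\eta)=-\frac1\beta\int_{\xi^2}^\eta e^{-(\eta-s)/\beta}\Gamma(s)\,ds>-\Gamma(\eta).$$
Thus $\Psi_\beta>(1-\eta_\beta)(1-\Gamma(\eta))\ge0$ at the zero. By Part 1, a small increase of $\beta$ strictly lowers the zero. With continuity, this proves the claim.

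**Part 4.** The function $\beta-t-\xi(\beta)^2$ is continuous and strictly increasing. It equals $-b$ at $\beta_1$ and tends to $1-t$ as $\beta\uparrow1$. This gives $\beta_3>\beta_1$ and the sign claim. Part 3 gives $\beta_3<t+(1-b)^2=b+b^2$.

At $\beta_3$, we have $J(\eta)=\int_{\xi^2}^\eta\Gamma<\eta-\xi^2$. So (6) yields $2\xi>1-\beta_3+\xi^2=1-t$. Hence $\beta_3=t+\xi^2>t+u_0=\beta_2$. ∎

## Appendix D: The Limit Game

Fix a *floor* $m>-g$. Consider a law of $(X,y,n)$ in which $X\in[m,2]$ and $y\in[0,2]$ are independent. Require that $n=0$ if $X<y$, that $n=\min\{1,\beta+X-y\}$ if $X>y$, and that $0\le n\le\min\{1,\beta\}$ at ties. The payoffs from deviating to $w$, with ties resolved in favour of the deviator, are
$$\begin{aligned}U(w)&=(w+g)\big(1-\mathbb E[\min\{1,\beta+w-y\};\,y<w]\big),\\ V(w)&=w\,\mathbb E[\min\{1,\beta+X-w\};\,X\ge w].\end{aligned}$$
On $[m,\infty)$ and $[0,\infty)$, respectively, these are left-continuous with only downward jumps. In particular, they are upper semicontinuous.

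We call the law a *limit equilibrium* with payoffs $u,v$ if:

- $\mathbb E[(X+g)(1-n)\mid X]=u$ and $\mathbb E[yn\mid y]=v$ almost surely;
- $U(w)\le u$ for all $w>m$, and $V(w)\le v$ for all $w\ge0$.

**Passing to the limit.** Let $\delta\downarrow0$ along a sequence. Take SPNEs with $v>0$ and put $m=u_0/2-g$, or take equilibria of $\mathcal G(m,2)$ with $m$ fixed. By compactness, the laws of $(X,y,n)$ and the payoffs converge along a subsequence.

The limit is a limit equilibrium. Independence is preserved, and the constraints on $n$ follow from (4). The conditional identities pass to the limit when tested against continuous functions. Deviation payoffs converge to $U(w)$ and $V(w)$ whenever $w$ is not an atom of the rival's limit law. Left-continuity extends the inequalities to the remaining $w$.

**Two consequences.** Almost surely, $V(y)\ge v$ and $U(X)\ge u$. By upper semicontinuity, $V=v$ on $\operatorname{supp}G$, and $U\ge u$ on $\operatorname{supp}F$, with equality above $m$.

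Consequently, ties at positive prices are resolved in favour of N, and ties above $m$ are resolved in favour of NoN. So there is no common atom above $\max\{m,0\}$.

Write $\xi_*=\xi(\beta)$. We need two cases:

- **(A)** $u>m+g$.
- **(B)** $\beta_2\le\beta<\beta_3$ and $0<m<\min\{\beta,\ \xi_*^2-g\}$.

**Lemma 5.** *Consider a limit equilibrium with $v>0$, in case (A) or (B). Either $\beta\le\beta_1$ and its outcome is B, or $\beta_1<\beta<\beta_3$ and its outcome is W.*

*Proof.* Let $l$ and $H$ be the extreme points of $\operatorname{supp}F$, and $y_-$ and $y_+$ those of $\operatorname{supp}G$. Put $\xi=H+g$ and $\gamma=1-\beta$. Since $v>0$, we have $0<y_-\le y_+\le H$.

**Step 1: $u>0$ and $H>m$.** In case (A), this follows from $0<m+g<u\le H+g$.

In case (B), $g>0$ and $m+g<\xi_*^2<\gamma$. So $U$ is positive just above $m$, and $u>0$. Suppose $H=m$. Since $m<\beta$, $V$ is strictly increasing on $[0,m]$. Then $y=m$, N wins the tie, and $u=(m+g)\gamma$. But $U(w)=(w+g)(\gamma+m-w)$ exceeds this just above $m$, a contradiction.

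**Step 2: the highest prices.** $G$ has no atom at $H$. Otherwise $V(H)=v>0$ would force $F$ to have one too. Hence
$$u=U(H)=\xi\,\mathbb E(\gamma+y-H)^+,$$
and in particular $\beta<1$.

The function $U_0(w)=(w+g)\mathbb E\langle\gamma+y-w\rangle$ is at most $U(w)$, with equality at $H$. So $H$ maximizes it on $(m,\infty)$. Its left derivative at $H$ is non-negative, which means
$$\mathbb E(\gamma+y-H)^+\ge\xi\Pr(\gamma+y-H\ge0).$$
Therefore
$$0<\xi\le\gamma+y_+-H\le\gamma. \tag{12}$$

By (12), $\beta+H-y_+<1$. So $V(w)\ge w\,\mathbb E[\beta+X-w;\,X\ge y_+]$ just below $y_+$, with equality at the maximizer $y_+$. The derivative of the right side at $y_+$ is thus non-negative, which gives
$$2y_+\le\beta+H. \tag{13}$$

**Step 3: $H-y_-<\gamma$.** If $y_-\ge l$, this follows from $l>-g$ and (12).

Suppose $y_-<l$. The right derivative of $V$ at $y_-$ is non-positive, so
$$\mathbb E\min\{1,\beta+X-y_-\}\le y_-\Pr(\beta+X-y_-\le1).$$
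The probability must be positive. Hence $\beta+l-y_-\le1$, and the left side is at least $\beta+l-y_-$. It follows that $y_-\ge(\beta+l)/2>(\beta-g)/2$.

By (12) and (13), $3H\le2(\gamma-g)+\beta$. Therefore
$$H-y_-<\frac{4\gamma-g-\beta}{6}<\gamma,$$
where the last step uses $-g-\beta=t-2\beta<2\gamma$.

**Step 4: the payoff functions.** Let $I(w)=\int_{-\infty}^wG$ and $\bar F(w)=\Pr(X\ge w)$. By Step 3,
$$\begin{aligned}U(w)&=(w+g)\big(1-\beta G(w-)-I(w)\big),&& m\le w\le H,\\ V(w)&=w\Big(\beta\bar F(w)+\int_w^H\bar F\Big),&& y_-\le w\le H.\end{aligned}\tag{14}$$
Also, $U_0(w)=(w+g)(\gamma+\mathbb Ey-w)$ near $H$. Its first-order condition and $I(H)=H-\mathbb Ey$ give
$$u=\xi^2,\qquad I(H)=\gamma-\xi. \tag{15}$$
On any open subinterval of $(m,H)$ without $G$-mass,
$$U'=1-\beta G-I-(w+g)G>\gamma-I(H)-\xi=0.$$
It follows that $\operatorname{supp}F\setminus\{H\}\subseteq\operatorname{supp}G$.

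Moreover, $F$ has no atom at any $w<H$. Such a $w$ is positive by the last inclusion. Then $V$ drops just after $w$, so $G$ has no mass on some interval $(w,w+\varepsilon)$. There $U$ strictly increases, and hence $U(w+)<u$. But N wins any tie at $w$, so the conditional payoff of NoN at $w$ is $U(w+)$. This is a contradiction.

**Step 5: the case $l=H$.** Now $H-\gamma<y<H$ almost surely, and optimality for N gives $y=(\beta+H)/2=(t+\xi)/2$. By (15), $2\xi=1-t+y$. Thus $\xi=1-b$ and $y=b$, which is outcome B.

If $b>m$, then $b+g=U(b)\le u$. In case (B), $b>m$ does hold, because $y<H$ implies $y>\beta>m$. In case (A) with $b\le m$, we have $b+g<u$ directly. So $b+g\le(1-b)^2$, that is, $\beta\le\beta_1$.

**Step 6: the supports when $l<H$.** By Step 4, $l\in\operatorname{supp}G$, and $V$ is continuous on $[y_-,H]$. By (14), $V$ is strictly concave on each subinterval whose interior has no $F$-mass. Such an interval cannot have maximizers of $V$ at both ends.

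It follows that $y_-=l$, and that $\operatorname{supp}F\setminus\{H\}$ is an interval. Its endpoints are $l$ and some $h\le H$, with $l<h$ because $F$ has no atom at $l$. If $h<H$, strict concavity gives $V<v$ on $(h,H]$. Thus
$$\operatorname{supp}G=[l,h],\qquad \operatorname{supp}F=[l,h]\cup\{H\}.$$

**Step 7: the distributions.** On $[l,h]$, $V=v$. By (14), $\bar F$ is continuously differentiable there, and
$$-\beta\bar F'(w)=\frac{v}{w^2}-\bar F(w),\qquad \bar F(h)=\frac{v}{h(\beta+H-h)}>0.$$
The solution is (8). At $h$, the left derivative satisfies
$$0\le-\beta\bar F'(h)=\bar F(h)(\beta+H-2h)/h.$$
If $h<H$, the right derivative of $V$ at $h$ is $\bar F(h)(\beta+H-2h)$, and must be non-positive. Hence $h=\min\{H,(\beta+H)/2\}$, that is, $h+g=\eta$.

On $(l,h)$, $U=\xi^2$. By (14), $G$ is continuous there, and
$$\beta I'(w)+I(w)=1-\frac{\xi^2}{w+g},\qquad I(l)=0.$$
Letting $w\downarrow l$ shows that $l+g\ge\xi^2$. Solving the equation, and using $I(H)=I(h)+H-h$ in (15), we get
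$$\frac1\beta\int_{l+g}^{\eta}e^{-(\eta-s)/\beta}\Big(1-\frac{\xi^2}{s}\Big)ds+2\xi-\eta+\beta-1=0. \tag{16}$$
The left side is at most $\Psi(\xi)$, so $\xi\ge\xi_*$ by Lemma 2.

We claim that $l>m$. In case (A), $l+g\ge\xi^2=u>m+g$. In case (B), $l+g\ge\xi_*^2>m+g$.

Therefore $l+g=U(l)\le u=\xi^2$, and so $l+g=\xi^2$. Now (16) reads $\Psi(\xi)=0$. Thus $\xi=\xi_*$, and $G$ is given by (7). There are no ties, so the outcome is W. By Lemma 2, $l<h$ gives $\beta>\beta_1$, and $l>0$ gives $\beta<\beta_3$. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

**Part 1: there are no other limits.** By Lemma 4, the outcomes for small $\delta$ are supported in a fixed compact set. So convergent subsequences exist.

If N earns zero along a subsequence, Lemma 4 shows that the limit is E and that $g\ge u_0$, that is, $\beta\ge\beta_2$.

Otherwise, Appendix D gives a limit equilibrium with $m+g=u_0/2$ and $u\ge u_0$. This is case (A). If $v>0$, Lemma 5 applies. If $v=0$, then $V\equiv0$, so $X\le0$ almost surely. Hence $u\le g$ and $m<0$, and then $u\ge U(0)=g$. Thus $X=0$ and $n=0$ almost surely. This is outcome E, and again $g=u\ge u_0$.

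**Part 2: every listed outcome is attained.** When only one outcome is listed, Theorem 1 and Part 1 suffice. So let $\beta_2\le\beta<\beta_3$.

*Outcome W.* Fix $m$ as in case (B), and take an equilibrium of $\mathcal G(m,2)$ for each small $\delta$. Every subsequential limit has $v\ge V(m)\ge m\beta>0$, so it is W by Lemma 5. Hence the whole family converges to W, and the payoff of NoN tends to $\xi_*^2>m+g$. By Lemma 3, these equilibria are SPNEs for small $\delta$.

*Outcome E.* Take an equilibrium of $\mathcal G(x_0-g_\delta,\delta)$. Since $g\ge u_0$, the price $X=-a$ is available. It wins the whole market, so $u\ge u_0+(1+k)\delta$. By (9) and $y\le\delta$, any $X>\delta$ earns at most
$$\tfrac14\big(1-t+(2+k)\delta\big)^2=u_0+(1-t)(1+k/2)\delta+O(\delta^2). \tag{17}$$
This is less than $u$ for small $\delta$, so Lemma 3 gives an SPNE. In it N earns at most $\delta$. By Part 1, the family converges to E. ∎

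**Proof of Corollary 1.** A limit of deterministic outcomes is deterministic, and W is not. With Theorem 1, this proves part 1.

For part 2, the mixed SPNE comes from Theorem 2. At $x=g+\delta$, N has no subscribers at any $y\ge0$, so $y=0$ is a best response. Against $y=0$, NoN earns $g+(1+k)\delta$, and lower margins earn less. For $-a\le X<0$, she earns
$$(x+k(\beta+\delta))(1+g+\delta-x)-k\beta.$$
This is concave in $x$. Its slope at $x=g+\delta$ is $1+t-(1+k)(\beta+\delta)$, which is negative because $k\ge3$ and $4\beta\ge(1+t)^2$. The price $X=0$ earns at most the left limit. Prices $X>0$ earn at most (17). So NoN has no profitable deviation. ∎

## Appendix F: Proof of Theorem 3

The CP earns $k\beta$ by Lemma 1, as she does in the benchmark. Put $d=1-b$.

In outcomes B, W and E, either $n=0$ or $n=t+x-y$. So, by (3), the limiting EU welfare is a common constant plus $\mathbb E[n^2/2-x]$. In the benchmark this term is $b^2/2-d$.

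**Outcome E.** N earns zero. The payoff of NoN changes by $g-d^2=\beta-\beta_4$. EU welfare changes by $d-b^2/2-g=\beta_5-\beta$.

**Outcome W.** Here $\beta<\beta_3<\beta_4<\beta_5$, so we must show that both ISPs lose and the EUs gain. By Lemma 2, $\xi<d$. Hence NoN earns $\xi^2<d^2$, and N earns
$$v\le h(\beta+H-h)\le(t+\xi)^2/4<b^2.$$

For the EUs, condition on $x$ and let $\nu=\mathbb E[n\mid x]$. Indifference of NoN gives $x(1-\nu)=\xi^2$. Since $n$ is either zero or at least $\beta>b^2$,
$$\mathbb E[n^2\mid x]\ge\max\{\nu^2,b^2\nu\}.$$
It suffices to prove that
$$2(d-x)>b^2-\max\{\nu^2,b^2\nu\}.$$
If $\nu\ge b$, this follows from $x\le\xi<d$. If $\nu<b$, then $d-x>d(b-\nu)/(1-\nu)$, and it suffices to show
$$2d(b-\nu)\ge(1-\nu)\big(b^2-\max\{\nu^2,b^2\nu\}\big). \tag{18}$$

*Case 1: $b^2\le\nu<b$.* Inequality (18) becomes $2d\ge b+\nu(d-\nu)$. If $\nu\ge d$, it holds because $2d>b$. Otherwise $b^2<d$, which forces $d>3/8$. Since $d<2/3$, we get $3d>9/8>1+d^2/4$. Hence $2d>b+d^2/4\ge b+\nu(d-\nu)$.

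*Case 2: $0\le\nu\le b^2$.* The left side of (18) is linear in $\nu$, and the right side, $b^2(1-\nu)^2$, is convex. The inequality holds at $\nu=0$ because $2d>b$, and at $\nu=b^2$ by Case 1. So it holds throughout. ∎
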